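# The Detection Boundary for Unit Root Testing with Steep Trends and Many Breaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unit root hypothesis is studied for time series with a piecewise Lipschitz trend whose Lipschitz constant and number of breaks may grow almost as fast as the sample size. The break sizes are arbitrary, and the errors are heteroskedastic and serially correlated. The smallest detectable distance from the unit root is determined up to a constant factor. It is attained by a single test that counts steep blocks and uses neither the slope nor the number of breaks. For steep trends, this test detects alternatives against which the pooled small-$b$ $t$-test is inconsistent for every blocklength. A modified fixed-$b$ statistic keeps its tabulated null distribution under moderate trends and is conservative under large ones.

## 1 Introduction

Whether a persistent series is classified as $I(1)$ or $I(0)$ depends on how much of its movement is attributed to a deterministic trend. Dickey and Fuller (1979) used linear trends, Perron (1989) and Zivot and Andrews (1992) added a break, and Bierens (1997) and Enders and Lee (2012) used finite series expansions. Elliott et al. (1996) showed that a slowly evolving trend of order $o(T^{1/2})$ does not change the Gaussian power envelope. Cavaliere and Georgiev (2007) recovered the Dickey–Fuller limits under large level shifts whose number is bounded in probability.

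The closest work is Otto (2021), who pooled Dickey–Fuller regressions over overlapping blocks. His main theorems give the null and local limits of two statistics, $\tau$-SB and $\tau$-FB, for errors with four moments and a trend $d(t/T)$, where $d$ is a fixed piecewise Lipschitz function. Such a trend moves by $O(1/T)$ per period, apart from finitely many bounded breaks, so it is negligible next to a random walk. We know of no result that determines what can be detected when a trend of this kind is not negligible.

We allow the trend to move by up to $\lambda$ per period, except at $m$ dates where it is unrestricted. Let the errors have $q>2$ moments, and let $\lambda$ and $m/T$ be at most $T^{-\kappa}$ for an arbitrarily small $\kappa>0$. We prove that the smallest detectable value of $1-\rho$, where $\rho$ is the autoregressive root, has the exact order
$$
\delta^*=\eta^2+\frac{\lambda^2}{\log(e+\lambda/\eta)},\qquad \eta=\max\Big\{T^{-1/2},\,\Big(\frac mT\Big)^{1-1/q}\Big\}.\tag{1}
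$$
For example, take four moments, a Lipschitz constant $T\lambda=T^{l}$ and $m=T^{n}$ breaks, with $0\le l,n<1$. The alternative $\rho=1-T^{-h}$ is detected consistently if
$$h<\min\{1,\ 2(1-l),\ \tfrac32(1-n)\}.$$
If the inequality is reversed, no test has nontrivial worst-case power. Otto's setting corresponds to $l=n=0$.

The test rests on a one-sided property. A random walk produces steep blocks at a certain minimal frequency, and no trend in our class can suppress them. Mean reversion does suppress them, and a trend of bounded slope cannot restore the steepest ones. We therefore reject when there are too few steep blocks. The use of rare blocks gives the logarithm in (1).

Several ingredients have known origins. Overlapping blocks and the fixed-$b$ functional come from Otto (2021), and the time transformation from Cavaliere and Taylor (2008). Clipping and the scale estimator follow Huber (1964); see Lucas (1995) for robust unit root tests. The exponent $1-1/q$ is familiar from robust mean estimation (see Lugosi and Mendelson, 2021). Kotekal (2024) separated bounded means from Gaussian noise by higher-order features in a variance estimation problem. Our lower bound uses moment matching in the manner of Lepski et al. (1999).

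Section 2 introduces the model and the statistic. Section 3 establishes the boundary, Section 4 treats the fixed-$b$ statistic, and Section 5 concludes. Proofs are in the Appendix.

We write $\|\cdot\|_q$ for the $L^q$ norm, $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$, $W$ for a standard Brownian motion and $\Rightarrow$ for weak convergence. Positive constants $c,C$ may change from line to line. They depend only on $\kappa$ and on the quantities $q,K,(\bar\psi_i)$ of Assumption 2.

## 2 The pooled exceedance statistic

We observe $y_0,\dots,y_T$ from
$$
y_t=\omega\,(d_t+x_t),\qquad x_t=\rho x_{t-1}+u_t,\qquad \rho=1-\delta\in[0,1],
$$
where the scale $\omega>0$ is unknown.

**Assumption 1 (trend component).** The sequence $d_t$ is nonrandom, and $|\Delta d_t|\le\lambda$ for all but at most $m$ dates $t\in\{1,\dots,T\}$. The exceptional dates are called breaks.

Fix $q>2$, $K\ge2$ and a nonnegative sequence $(\bar\psi_i)$ with $\bar\psi_0\ge1$ and $\sum_i\bar\psi_i\le K$.

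**Assumption 2 (errors).** We have $u_t=\psi(L)\epsilon_t=\sum_{i\ge0}\psi_i\epsilon_{t-i}$, with $\psi_0=1$, $|\psi_i|\le\bar\psi_i$ and $|\psi(1)|\ge1/K$. The $\epsilon_t$ are independent, with $E\epsilon_t=0$, $\|\epsilon_t\|_2\ge1/K$ and $\|\epsilon_t\|_q\le K$. If $\delta>0$, then $Ex_0^2\le K^2/\delta$.

Let $\mathcal P(\rho,\lambda,m)$ be the set of all resulting laws of the sample. The variances may vary arbitrarily within these bounds, and the filter need not be invertible. Otto's error assumptions, with moment bounds uniform in $t$, are a special case with $q=4$. We write $E_0$ for the expectation when $x_0$ is replaced by zero.

Let $h_M(v)=\max\{-M,\min\{M,v\}\}$. Let $g(v)=\min\{1,(|v|-1)_+\}$, a Lipschitz substitute for the indicator of $|v|>1$. For a blocklength $B$, a slope threshold $a>0$ and a clipping level $M>0$, define
$$
N(B,a,M)=\frac1{T-B+1}\sum_{j=0}^{T-B}g\Big(\frac{S_j}{aB}\Big),\qquad S_j=\sum_{t=j+1}^{j+B}h_M(\Delta y_t).
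$$
This is a smoothed proportion of blocks whose average clipped increment exceeds $a$ in modulus.

The test has one tuning constant $\Lambda$. Let $\hat\omega$ be the smallest number of the form $2^i$, $i\in\mathbb Z$, such that
$$\frac1T\sum_{t=1}^T\min\{\Lambda,(\Delta y_t/\hat\omega)^2\}\le1,$$
and let $\hat\omega=1$ if there is no smallest one.

**Lemma 1.** *Let Assumptions 1 and 2 hold with $\lambda\le1$, $m\le T/(4\Lambda)$ and $\Lambda\ge C$. Put $r_1=1/(3K)$ and $r_2=4(1+2K^2)$. Then $P(r_1\le\hat\omega/\omega\le r_2)\ge1-C\Lambda/T$.*

Under the null hypothesis, steep blocks cannot be too rare. The next lemma does not require $\lambda$ or $m/T$ to be small relative to $a$, which is why the test can adapt to them.

**Lemma 2.** *Let Assumptions 1 and 2 hold with $\rho=1$, $\omega=1$ and $\lambda\le1$. There are constants $c_0,C_0>0$ such that, if $m\le c_0T$, $a\le c_0$, $M\ge C_0$ and $C_0\le B\le T/2$, then*
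$$E\,N(B,a,M)\ge c_0\exp(-C_0a^2B).$$

**Lemma 3.** *Let Assumptions 1 and 2 hold with $\rho<1$ and $\omega=1$. If $B\le T/2$ and $2\lambda\le\min\{a,M\}$, then*
$$
E_0N(B,a,M)\le2\exp\Big(-c\min\Big\{\delta a^2B^2,\frac{aB}M\Big\}\Big)+\frac Ca\Big(M^{1-q}+\frac{Mm}T\Big).
$$
*The term $aB/M$ may be replaced by $aB$ if, in addition,*
$$\sup_tE\exp(|\epsilon_t|/K)\le K.\tag{2}$$

## 3 Optimal testing of the unit root hypothesis

Let $\mathcal I$ be the set of pairs $(B,k)$ of positive integers such that $B$ is a power of two and $\Lambda k\le B\le Te^{-3\Lambda k}$. For each pair put
$$a=\sqrt{k/B},\qquad M=\big(e^{2\Lambda k}/a\big)^{1/(q-1)}.$$
The test $\phi_\Lambda$ rejects $H_0:\rho=1$ if
$$N(B,\hat\omega a,\hat\omega M)\le e^{-\Lambda k}\quad\text{for some }(B,k)\in\mathcal I.$$
It does not use $\lambda$, $m$, $\omega$, the variances or the filter.

**Theorem 1.** *Let $\kappa\in(0,1)$. There are positive constants $\Lambda_0,\gamma,C$ such that the following statements hold whenever $\Lambda_0\le\Lambda\le\gamma\log T$.*

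*(a) If $\lambda\le1$ and $m\le T/(4\Lambda)$, then $E\phi_\Lambda\le Ce^{-\Lambda}$ for every law in $\mathcal P(1,\lambda,m)$.*

*(b) If $\lambda\le T^{-\kappa}$, $m\le T^{1-\kappa}$ and $1-\rho\ge e^{5\Lambda}\delta^*$, then $E\phi_\Lambda\ge1-Ce^{-\Lambda}$ for every law in $\mathcal P(\rho,\lambda,m)$.*

*(c) For errors satisfying (2), statement (b) holds with $\lambda\le\Lambda^{-2}$ in place of $\lambda\le T^{-\kappa}$.*

A large fixed $\Lambda$ therefore gives any prescribed level and power at a constant multiple of $\delta^*$. The next theorem shows that knowledge of $\lambda$ and $m$ would not improve this order.

**Theorem 2.** *Let $\kappa\in(0,1)$ and $K\ge K_q$, where $K_q$ depends only on $q$. For every $\beta\in(0,1)$ there are $\chi>0$ and $T_0$ with the following property. If $T\ge T_0$, $\lambda\le1$, $m\le T^{1-\kappa}$ and $0<1-\rho\le\chi\delta^*$, then every test $\phi$ satisfies*
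$$\inf_{\mathcal P(\rho,\lambda,m)}E\phi\ \le\ \sup_{\mathcal P(1,\lambda,m)}E\phi+\beta.$$
*The bound already holds for $x_0=0$ and independent errors. If $m\le T^{(q-2)/(2q-2)}$, it holds for i.i.d. Gaussian errors.*

In particular, the classical rate $1/T$ is attainable exactly when $\lambda=O(T^{-1/2})$ and $m=O(T^{(q-2)/(2q-2)})$. With four moments, a Lipschitz constant of order $T^{1/2}$ and $T^{1/3}$ breaks of arbitrary size cost only a constant factor.

The logarithmic gain is not available to the pooled least squares statistic. Its numerator is
$$\mathcal Y=\sum_{j=1}^{T-B}\sum_{t=2}^B\Delta y_{j+t}(y_{j+t-1}-y_j),$$
and at levels below $1/2$ the $\tau$-SB test rejects only if $\mathcal Y<0$.

**Lemma 4.** *Let $d_t=\lambda t$, $x_0=0$, and let $u_t$ be i.i.d. standard normal. If $1-\rho\le\lambda^2$, then $P(\mathcal Y<0)\le59/60$ for all $2\le B<T$.*

Since $\delta^*=o(\lambda^2)$ whenever $\lambda/\eta\to\infty$, no blocklength makes $\tau$-SB rate optimal for steep trends. As an example, take Gaussian errors, no breaks and a small fixed slope bound $\lambda$. By Theorems 1(c) and 2, the boundary has order $\lambda^2/\log T$. In contrast, $\tau$-SB is inconsistent against the fixed alternative $\rho=1-\lambda^2$.

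## 4 Testing with fixed-$b$ critical values

The constant $\Lambda_0$ depends on the bounds in Assumption 2, and $\phi_\Lambda$ is conservative. We now construct an asymptotic test that needs no such bounds and retains Otto's fixed-$b$ limit theory.

Put $\ell=\lceil\log T\rceil$ and $M_T=\ell\,T^{1/(2q-2)}$. Let $Y_T(r)$ equal $T^{-1/2}\sum_{1\le t\le rT}h_{M_T}(\Delta y_t)$ at $r=0,1/\ell,\dots,1$, and let it be linear in between. With $j(v)=\lfloor v(T-\ell)\rfloor$, the cumulated long-run variance is estimated by
$$\hat V(r)=\frac r\ell+\int_0^r\min\Big\{\ell,\frac{(y_{j(v)+\ell}-y_{j(v)})^2}{\ell}\Big\}\,dv.$$
For a continuous, strictly increasing function $V$ with $V(0)=0$, write $\mathsf t_V(r)=V^{-1}(rV(1))$. For $b\in(0,1)$, Otto's functional is
$$F_b(f)=\frac{Q_1(f)-b(1-b)}{2\sqrt{b\,Q_2(f)}},$$
where
$$Q_1(f)=\int_0^{1-b}(f(r+b)-f(r))^2dr,\qquad Q_2(f)=\int_0^{1-b}\!\!\int_r^{r+b}(f(s)-f(r))^2ds\,dr.$$
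Define $\tau^*=F_b\big(\hat V(1)^{-1/2}\,Y_T\circ\mathsf t_{\hat V}\big)$ if $0<\|Y_T\|_\infty\le\ell$, and $\tau^*=0$ otherwise. In the next theorem the scale is fixed and absorbed into $\sigma$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\omega=1$, $\lambda\le T^{-\kappa}$ and $m\le T^{1-\kappa}$ for some $\kappa\in(0,1)$. Let $\psi$ be fixed, and let $E\epsilon_t^2=\sigma^2(t/T)$ for $1\le t\le T$, where $\sigma$ is càdlàg. Put $V(r)=\psi(1)^2\int_0^r\sigma^2(s)\,ds$.*

*(a) Let $\rho=1-\bar c/T$ with $\bar c\ge0$, $Ex_0^2=O(1)$, $\lambda=o(T^{-1/2})$ and $m=o(T^{(q-2)/(2q-2)}/\log T)$. Then*
$$\tau^*\Rightarrow F_b\big(V(1)^{-1/2}J\circ\mathsf t_V\big),\qquad J(r)=\int_0^re^{-\bar c(r-s)}\,dW(V(s)).$$

*(b) If $\rho=1$, then $\limsup_TP(\tau^*\le z)\le P(F_b(W)\le z)$ for every $z<0$ and every admissible sequence of trends.*

*(c) Let $z_\alpha<0$ satisfy $P(F_b(W)\le z_\alpha)=\alpha$, and let $\Lambda_T\to\infty$ with $\Lambda_T=o(\log T)$. The test that rejects if $\tau^*\le z_\alpha$ or $\phi_{\Lambda_T}=1$ has asymptotic level $\alpha$. Its power tends to one uniformly over $1-\rho\ge e^{5\Lambda_T}\delta^*$.*

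For $\bar c=0$ the limit in (a) is $F_b(W)$, so the critical values in Table 1 of Otto (2021) apply. For constant $\sigma$ it is $F_b$ evaluated at a standard Ornstein–Uhlenbeck process, so the local power is that of $\tau$-FB. The factor $e^{5\Lambda_T}$ in (c) may diverge arbitrarily slowly.

## 5 Conclusion

We have determined the minimax detection rate for unit root testing under a piecewise Lipschitz trend, jointly in the slope, the number of breaks and the sample size. One test attains it without knowing the trend class.

The results concern orders of magnitude. The sharp constant is not identified, and the constants in $\phi_\Lambda$ were chosen for the proofs and have not been calibrated for small samples. The lower bound for the break term uses errors that are not identically distributed, so narrower error classes may tolerate more breaks.

## Appendix: Proofs

### A.1 Auxiliary results

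We use three published inequalities.

* **Efron–Stein.** If $F$ is a square integrable function of independent variables, and $F^{(s)}$ is obtained by resampling the $s$-th, then $\operatorname{Var}F\le\frac12\sum_sE(F-F^{(s)})^2$. Martingale convergence extends this to countably many variables.
* **Bernstein–Freedman.** If $X$ is a sum of martingale differences bounded by $M$, whose conditional variances sum to at most $v$, then $P(|X|>x)\le2\exp(-c\min\{x^2/v,x/M\})$.
* **Anderson.** If $\mathcal C\subset C[0,1]$ is closed, convex and symmetric, then $P(f+W\in\mathcal C)\le P(W\in\mathcal C)$ for every $f\in C[0,1]$.

With $\psi_i=0$ for $i<0$, the model gives
$$
\Delta x_t=-\delta\rho^{t-1}x_0+\sum_{s}\pi_{ts}\epsilon_s,\qquad \pi_{ts}=\psi_{t-s}-\delta\sum_{r=1}^{t-1}\rho^{t-1-r}\psi_{r-s}.
$$
Hence
$$\pi_{tt}=1,\qquad\sum_s|\pi_{ts}|\le2K,\qquad\sum_t|\pi_{ts}|\le2K.\tag{A.1}$$

**Lemma A.1.** *Let $\omega=1$. Let $F$ be a function of $n\le T$ of the increments $\Delta y_t$ that is Lipschitz with constant $L$ for the $\ell^1$ norm. Then $E_0(F-E_0F)^2\le CL^2n$ and $E(F-E_0F)^2\le CL^2T$.*

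*Proof.* Let $c_s$ be the sum of $|\pi_{ts}|$ over the $n$ dates. By (A.1), $\sum_sc_s^2\le4K^2n$. Changing $\epsilon_s$ by $v$ changes $F$ by at most $Lc_s|v|$, so Efron–Stein gives the first bound. The initial value changes $F$ by at most $L|x_0|(1-\rho^T)\le L|x_0|\sqrt{T\delta}$, which gives the second. ∎

Each increment enters at most $B$ blocks. For $B\le T/2$, the statistic $N=N(B,a,M)$ therefore has $L\le2/(aT)$, and
$$E(N-E_0N)^2\le\frac C{a^2T}.\tag{A.2}$$

### A.2 Proof of Lemma 1

Let $v_t=\Delta y_t/\omega$ and $F(r)=T^{-1}\sum_t\min\{\Lambda,v_t^2/r^2\}$, which is nonincreasing in $r$. If $x_0=0$ and $t$ is not a break, (A.1) gives $\|v_t\|_q\le1+2K^2$ and $Ev_t^2\ge K^{-2}$. The first bound yields
$$E_0F(r_2/2)\le\Lambda m/T+1/4\le1/2.$$
The two bounds together give $E_0\min\{\Lambda r_1^2,v_t^2\}\ge1/(2K^2)$ for $\Lambda\ge C$. Hence $E_0F(r_1)\ge\frac34\cdot\frac92>2$.

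The statistic $F(r)$ has Lipschitz constant $2\sqrt\Lambda/(rT)$. By Lemma A.1 and Chebyshev's inequality, $F(r_1)>1\ge F(r_2/2)$ with probability at least $1-C\Lambda/T$. On this event, $r_1\le\hat\omega/\omega\le r_2$. ∎

### A.3 Proof of Lemma 2

Put $\varepsilon=1/(100K^2)$ and take $c_0\le\varepsilon/4$. The average number of breaks in a block is at most $2mB/T$, so at least half of the blocks contain at most $\varepsilon B$ breaks. Fix such a block $I=\{j+1,\dots,j+B\}$. It suffices to show that $P(|S_j|\ge2aB)\ge ce^{-Ca^2B}$.

By the moment bounds, there is a constant $K_1$ such that, for all $s$,
$$P(|\epsilon_s|>K_1)\le\varepsilon,\qquad \operatorname{Var}(\epsilon_s\mid|\epsilon_s|\le K_1)\ge\frac1{2K^2}.$$
Write $\epsilon_s'=\epsilon_s1\{|\epsilon_s|\le K_1\}$ and $\epsilon_s''=\epsilon_s-\epsilon_s'$. Let $\mathcal G$ be the $\sigma$-field generated by all $\epsilon_s''$. Given $\mathcal G$, the $\epsilon_s'$ are independent.

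We have $\Delta y_t=v_t+u_t'$, where $v_t=\Delta d_t+\psi(L)\epsilon_t''$ is $\mathcal G$-measurable and $u_t'=\psi(L)\epsilon_t'$. For large $C_0$, $|u_t'|\le KK_1\le M/2$. The set $I^*=\{t\in I:|v_t|>M/2\}$ satisfies
$$E|I^*|\le\varepsilon B+2(1+K^2)B/M\le2\varepsilon B.$$

Call $s\in I$ *regular* if
$$\epsilon_s''=0,\qquad\Big|\sum_{t\in I}\psi_{t-s}\Big|\ge\frac1{2K},\qquad\sum_{t\in I^*}|\psi_{t-s}|\le\frac1{4K}.$$
The first condition fails for at most $\varepsilon B$ dates in expectation. The second fails for at most $C$ dates, because $(\bar\psi_i)$ is summable and $|\psi(1)|\ge1/K$. The third fails for at most $4K^2|I^*|$ dates. The expected number of irregular dates is thus at most $B/4$ for $B\ge C_0$. With probability at least $1/2$, there are at least $B/2$ regular dates. We condition on $\mathcal G$ and work on this event.

The difference quotients of $S_j$ in the variable $\epsilon_s'\in[-K_1,K_1]$ have the form $\sum_{t\in I}w_t\psi_{t-s}$, where $w_t\in[0,1]$ and $w_t=1$ for $t\notin I^*$. They are bounded by $\bar c_s=\sum_{t\in I}|\psi_{t-s}|\le K$. For regular $s$, they have constant sign and modulus at least $1/(4K)$. Both properties survive integration over any of the other variables.

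Reveal the $\epsilon_s'$ in the order $s=j+B,j+B-1,\dots$, and let $D_s$ be the resulting martingale differences of $X=S_j-E[S_j\mid\mathcal G]$. Then $|D_s|\le2K_1\bar c_s$, and $\sum_s\bar c_s^2\le K^2B$. For regular $s$, the conditional variance of $D_s$ is at least $1/(32K^4)$. It follows that
$$e^{c_1\theta^2B}\le E[e^{\theta X}\mid\mathcal G]\le e^{C_1\theta^2B}\qquad\text{for }|\theta|\le\frac1{2KK_1}.$$
The upper bound follows from Hoeffding's lemma. The lower bound uses $e^x\ge1+x+x^2/3$ on $[-1,1]$ at regular dates and Jensen's inequality at the others.

Take $\theta=\max\{1,2/c_1\}(a+B^{-1/2})$. For small $c_0$ and large $C_0$, the value $2\theta$ lies in the above range. The Paley–Zygmund inequality, applied to $e^{\pm\theta X}$, shows that each of the two events
$$\pm X\ge c_1\theta B-\theta^{-1}\log2$$
has conditional probability at least $\frac14e^{-4C_1\theta^2B}\ge ce^{-Ca^2B}$. The right-hand side of the display is at least $2aB$. On the event whose sign agrees with that of $E[S_j\mid\mathcal G]$, we have $|S_j|\ge2aB$. ∎

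### A.4 Proof of Lemma 3

Let $x_0=0$. Now put $\epsilon_s'=\epsilon_s1\{|\epsilon_s|\le M/(4K)\}$ and $\epsilon_s''=\epsilon_s-\epsilon_s'$, so that $|E\epsilon_s'|\le E|\epsilon_s''|\le CM^{1-q}$.

By (A.1), $v_t'=\sum_s\pi_{ts}\epsilon_s'$ satisfies $|v_t'|\le M/2$. At a break, $|h_M(\Delta y_t)-v_t'|\le2M$. At any other date, $|\Delta d_t+v_t'|\le M$, and therefore
$$|h_M(\Delta y_t)-v_t'|\le\lambda+\sum_s|\pi_{ts}||\epsilon_s''|.$$

For block $j$, let $m_j$ be its number of breaks, and let $c_s$ and $\bar c_s$ be the sums of $\pi_{ts}$ and $|\pi_{ts}|$ over its dates. Then $|S_j|\le|X_j|+\lambda B+R_j$, where
$$X_j=\sum_sc_s(\epsilon_s'-E\epsilon_s'),\qquad R_j=2Mm_j+\sum_s\bar c_s\big(|\epsilon_s''|+E|\epsilon_s''|\big).$$
Since $\lambda\le a/2$,
$$g\big(S_j/(aB)\big)\le1\{|X_j|>aB/2\}+R_j/(aB).$$
We have $\sum_s\bar c_s\le2KB$ and $\sum_jm_j\le Bm$. The average of $ER_j/(aB)$ is thus at most $C(M^{1-q}+Mm/T)/a$.

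The number $c_s$ is the coefficient of $\epsilon_s$ in $x_{j+B}-x_j$. The coefficients of each $x_t$ are the convolution of $\psi$ with a truncated geometric sequence. Hence
$$|c_s|\le2K,\qquad \sum_sc_s^2\le\frac{4K^2}{1-\rho^2}\le\frac{4K^2}\delta.$$
The Bernstein–Freedman inequality now bounds $P(|X_j|>aB/2)$ as claimed. Under (2), Bernstein's inequality for sub-exponential variables gives the same bound with $aB$ in place of $aB/M$. ∎

### A.5 Proof of Theorem 1

Take $\gamma\le\kappa/16$, to be reduced below, and let $\Lambda_0$ be large. In (b) and (c) we have $m/T\le T^{-\kappa}\le e^{-\Lambda}$, so Lemma 1 applies in all three parts.

Outside an event of probability $C\Lambda/T\le Ce^{-\Lambda}$, the ratio $\hat\omega/\omega$ lies in $\{2^i/\omega:i\in\mathbb Z\}\cap[r_1,r_2]$. This set is nonrandom and has at most $C$ elements. By a union bound, it suffices to treat $N=N(B,ra,rM)$ for $\omega=1$ and a fixed $r\in[r_1,r_2]$. By (A.2),
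$$E(N-E_0N)^2\le CB/T.\tag{A.3}$$

*(a)* On $\mathcal I$ we have $a\le\Lambda^{-1/2}$, $\Lambda\le B\le T/2$ and $M\ge e^{2\Lambda/(q-1)}$. Lemma 2 gives $EN\ge c_0e^{-Ck}\ge2e^{-\Lambda k}$. By (A.3), and because $B$ runs over powers of two, the rejection probability is at most
$$C\sum_{k\ge1}e^{2\Lambda k}\sum_{B\le Te^{-3\Lambda k}}\frac BT\le C\sum_{k\ge1}e^{-\Lambda k}\le Ce^{-\Lambda}.$$

*(b)* Put
$$k=\big\lceil\gamma\Lambda^{-1}\log(e+\lambda/\eta)\big\rceil,\qquad a_*=2\lambda/r_1+\eta e^{2\Lambda k}.$$
Let $B$ be the largest power of two not exceeding $k/a_*^2$, so that $a_*\le a\le\sqrt2a_*$. Since $T^{-1/2}\le\eta\le T^{-\kappa/2}$,
$$e^{\Lambda k}\le e^\Lambda(e+\lambda/\eta)^\gamma\le T^{2\gamma},\qquad a\le CT^{4\gamma-\kappa/2}.$$
Moreover, $(aM)^{q-1}=a^{q-2}e^{2\Lambda k}$. As $q>2$, we can choose $\gamma$ so small that $a$ and $aM$ are at most $CT^{-\gamma}\le Ce^{-\Lambda}$. Then $B=k/a^2\ge\Lambda k$ and $B\le kTe^{-4\Lambda k}\le Te^{-3\Lambda k}$. Thus $(B,k)\in\mathcal I$.

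Lemma 3 applies because $2\lambda\le ra\le rM$. Its last two terms are controlled by
$$\frac{M^{1-q}}a=e^{-2\Lambda k},\qquad\frac{Mm}{aT}\le e^{2\Lambda k/(q-1)}\Big(\frac\eta a\Big)^{q/(q-1)}\le e^{-2\Lambda k}.$$
For the exponent, note that $aB/M=k/(aM)\ge cke^\Lambda$ and
$$
\frac1B=\frac{a^2}k\le\frac{C\Lambda\lambda^2}{\log(e+\lambda/\eta)}+Ce^{4\Lambda}\eta^2\Big(e+\frac\lambda\eta\Big)\le Ce^{4\Lambda}\delta^*.
$$
The last step uses $e+x\le C\{1+x^2/\log(e+x)\}$ for $x\ge0$. Hence $\delta a^2B^2=k\delta B\ge cke^\Lambda$.

Altogether, $E_0N\le Ce^{-2\Lambda k}\le\frac12e^{-\Lambda k}$. By (A.3),
$$P(N>e^{-\Lambda k})\le Ce^{2\Lambda k}B/T\le Ce^{-\Lambda}.$$

*(c)* Use the same definitions. Now $a\le C\Lambda^{-2}$, which again gives $(B,k)\in\mathcal I$. The bound on $aB/M$ is replaced by $aB=k/a\ge c\Lambda^2k$. The other estimates are unchanged. ∎

### A.6 Proof of Theorem 2

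Set $\omega=1$, $\psi(L)=1$ and $x_0=d_0=0$. We draw the trend and the error distributions from a prior under each hypothesis. It suffices to bound by $\beta$ the sum of three terms: the total variation distance between the two mixtures, and the two prior probabilities of violating Assumptions 1 and 2.

Let $\chi\le1/4$, so that $\delta\le1/2$. Write $p=m/T$, $\mathcal L=\log(e+\lambda/\eta)$ and $\gamma_1=(q-2)/(6(q-1))$. From (1),
$$\lambda^2/\delta\ge c\,\mathcal L/\chi\qquad\text{if }\lambda\ge\eta.\tag{A.4}$$
Define the matrix $A$ by $(Av)_t=\delta\sum_{s=1}^{t-1}\rho^{t-1-s}v_s$. Its rows and columns have Euclidean norm at most $\sqrt\delta$. An autoregression with root $\rho$, errors $v$ and initial value zero has increments $(I-A)v$. All $o(1)$ terms below are uniform in $(\lambda,m,\delta)$.

**Step 1: a Gaussian trend that hides mean reversion.** Let $\bar x$ and $\tilde x$ be independent stationary AR(1) processes with root $\rho$ and innovations $z_t\sim\mathcal N(0,\rho)$ and $\tilde z_t\sim\mathcal N(0,1)$. On the unit circle, $\rho|1-\zeta|^2+\delta^2=|1-\rho\zeta|^2$. Hence $\Delta\bar x_t+\delta\tilde x_t$ is standard Gaussian white noise. Put $\mu_t=\delta\tilde x_t-\delta\rho^{t-1}\bar x_0$. Then $\mu$ is independent of $z=(z_1,\dots,z_T)$, and
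$$\mu+(I-A)z\sim\mathcal N(0,I),\qquad\operatorname{Var}\mu_t\le\delta.\tag{A.5}$$
So the alternative with errors $z$ and prior $\Delta d=\mu$ has exactly the law of a Gaussian random walk without trend.

For $0\le k\le1/\delta$, the process $\rho^{-k}\tilde x_{s+k}$ is a Gaussian martingale with variance at most $C/\delta$. Lévy's maximal inequality and a union bound over at most $1+T\delta$ such windows give
$$P\big(\max_{t\le T}|\mu_t|>\lambda\big)\le C(1+T\delta)e^{-c\lambda^2/\delta}.\tag{A.6}$$

**Step 2: the cases settled by Gaussian errors.** First let $\eta=T^{-1/2}$, which is equivalent to $m\le T^{(q-2)/(2q-2)}$.

If $\delta\le\beta/T$, use no trend and standard normal errors. The Kullback–Leibler divergence is $\frac12\delta^2\sum_{t\le T}(t-1)\le\beta^2/4$, and Pinsker's inequality applies.

If $\delta>\beta/T$, take $\chi\le\beta/2$. Then $\delta\le\chi\delta^*$ forces $\delta\le2\chi\lambda^2/\mathcal L$. The bound (A.6) is at most $C(e+\lambda\sqrt T)^{2-c/\chi}$, which is below $\beta$ for small $\chi$. Step 1 completes this case.

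From now on, $\eta=p^{1-1/q}$. If $\lambda\ge\eta^{1-\gamma_1}$, then $\mathcal L\ge\frac12\gamma_1\log(1/p)$. By (A.4) and (A.5), for small $\chi$ the expected number of dates with $|\mu_t|>\lambda$ is at most $2Te^{-\lambda^2/(2\delta)}\le2mp$. The prior of Step 1 thus violates Assumption 1 with probability at most $2p=o(1)$.

**Step 3: two nearly equal mixtures with outliers.** It remains to treat $\lambda<\eta^{1-\gamma_1}$. Put
$$n=\log T,\qquad\bar\lambda=\lambda+\eta,\qquad R=\bar\lambda/\eta,\qquad H=\bar\lambda^{-1/(q-1)}.$$
Then $\delta\le\chi\bar\lambda^2$ and $R\le2\eta^{-\gamma_1}$. Consequently,
$$
p\le H^{-q}\le pR^2,\qquad H\sqrt\delta\le H^{2-q},\qquad R^4H^{2-q}\le R^5\eta^{6\gamma_1}\le32\,T^{-\gamma_1\kappa/2}.\tag{A.7}
$$

Let $G$ be the law with density $H^{2-q}|v|^{-3}$ on $H/n\le|v|\le H$ and its remaining mass at zero. Its mass away from zero is $p_*=H^{-q}(n^2-1)=o(1)$. Its variance is $2H^{2-q}\log n$, and its $q$-th absolute moment is at most $2/(q-2)$. Let $G_*$ be $G$ conditioned on being nonzero. Put
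$$p_1=p/n,\qquad w=\frac{p_1}{p_1+(1-p_1)p_*},\qquad\text{so that}\quad 1/w\le n^3R^2.$$

Write $\mathsf e_x$ for the unit mass at $x$, and fix a positive integer $r$. We claim that there are laws $\Pi_0,\Pi_1$ on $[0,C_r/w]$ such that the two laws
$$\Theta_i=(1-w)\mathsf e_i+w\Pi_i,\qquad i=0,1,$$
have the same first $r$ moments.

To see this, let $l_0,\dots,l_r$ be the Lagrange polynomials for the nodes $0,\dots,r$. For $\Gamma\ge1$, put $\Xi=\sum_j\{l_j(1/\Gamma)-l_j(0)\}\mathsf e_{j\Gamma}$. Then $\int f\,d\Xi=f(1)-f(0)$ for all polynomials of degree at most $r$. The positive and negative parts $\Xi^\pm$ have equal mass, which is at most $w$ if $\Gamma$ is a large multiple of $1/w$. Take $\Pi_0=\frac{1-w}w\Xi^+$ and $\Pi_1=\frac{1-w}w\Xi^-$, each completed to a probability measure by the same mass at zero. This proves the claim.

For $i\in\{0,1\}$, draw i.i.d. triples $(b_t,O_t,\theta_t)$ with $b_t\sim\text{Bernoulli}(p_1)$ as follows.

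* If $b_t=0$, then $O_t\sim G$ and $\theta_t=i$.
* If $b_t=1$, then $O_t\sim G_*$ and $\theta_t\sim\Pi_i$, independently.

With an independent $Z\sim\mathcal N(0,I)$ and coordinatewise products, let $\mathbb Q_i$ be the law of
$$\Delta y=Z+O-A(\theta O).$$

The law of $O$ does not depend on $i$. Given $O$, the $\theta_s$ with $O_s\ne0$ are independent with law $\Theta_i$. Change these laws from $\Theta_0$ to $\Theta_1$ one at a time. The variable $\theta_s$ shifts $Z$ in one fixed direction, by a length of at most $C_rH\sqrt\delta/w$. For the standard normal density $\varphi$, the Taylor polynomial of degree $r$ approximates $\varphi(\cdot-x)$ with $L^1$ error at most $C_r|x|^{r+1}$. The polynomial terms cancel by moment matching. Hence
$$\|\mathbb Q_0-\mathbb Q_1\|_{TV}\le C_rT\,(n^3R^2H^{2-q})^{r+1}.$$
By (A.7), this is $o(1)$ for a sufficiently large $r=r(q,\kappa)$, which we now fix.

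**Step 4: writing $\mathbb Q_i$ as a mixture of models with root $1-i\delta$.** For $i=1$, write $Z=\mu+(I-A)z$ as in (A.5). For $i=0$, put $z=Z$ and $\mu=0$. In both cases,
$$
\Delta y=\Delta D+(I-iA)v,\qquad v=z+(1-b)O,\qquad\Delta D=\mu+bO-A(b\theta O),
$$
with $D_0=0$. Given $\mathcal H_0=\sigma(\mu,b,bO,b\theta)$, the trend $D$ is fixed and the $v_t$ are independent and centered. However, $D$ may have too many breaks. We correct this by transferring some outliers from the errors to the trend.

Start with $\xi_0=0$. At date $t$, put $\nu_t=\Delta D_t+i\delta\xi_{t-1}$. Call $t$ *active* if $b_t=0$ and $0<|\nu_t|-\lambda\le(n-1)\bar\lambda$. At an inactive date, put $J_t=U_t=0$. At an active date with $\nu_t>0$, choose $\vartheta_t\in[H/n,H]$ such that $E_G[O\mid O\le\vartheta_t]=\lambda-\nu_t$, and put
$$J_t=O_t1\{O_t>\vartheta_t\},\qquad U_t=J_t+(\lambda-\nu_t)1\{J_t=0\}.$$
The case $\nu_t<0$ is symmetric.

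To see that $\vartheta_t$ exists, let $x=H/\vartheta-1\in[0,n-1]$. Direct integration gives
$$E_G[O\,1\{O>\vartheta\}]=\bar\lambda x,\qquad G(O>\vartheta)=H^{-q}(x+x^2/2).$$
Thus $-E_G[O\mid O\le\vartheta]=\bar\lambda x/G(O\le\vartheta)$ increases continuously from zero and is at least $\bar\lambda x$. A unique solution exists, and it has $x\le(|\nu_t|-\lambda)/\bar\lambda$. With $\mathcal H_t=\sigma(\mathcal H_{t-1},J_t)$, we obtain
$$P(J_t\ne0\mid\mathcal H_{t-1})\le H^{-q}(X_t+X_t^2),\qquad X_t=(|\nu_t|-\lambda)_+/\bar\lambda.\tag{A.8}$$

Finally, set
$$\Delta d_t=\nu_t+U_t,\qquad u_t=v_t-U_t,\qquad\xi_t=D_t-d_t=(1-i\delta)\xi_{t-1}-U_t.$$
Then $x=y-d=(y-D)+\xi$ satisfies $x_t=(1-i\delta)x_{t-1}+u_t$.

The threshold at date $t$ is $\mathcal H_{t-1}$-measurable, so conditioning on $J_t$ changes only the law of $O_t$. Also, $U_t=E[v_t\mid\mathcal H_t]$. By induction, given $\mathcal H_T$, the trend $d$ is fixed and the $u_t$ are independent and centered. Each $u_t$ is either $z_t$, or $z_t$ plus an independent centered draw from $G$ conditioned on an event of probability at least $1/2$. Assumption 2 therefore holds for $K\ge K_q$.

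**Step 5: counting the breaks of $d$.** A date can be a break only in one of three ways:

1. $b_t=1$;
2. $b_t=0$ and $|\nu_t|>\lambda+(n-1)\bar\lambda$;
3. $J_t\ne0$.

The expected number of dates of the first kind is $m/n$.

If $b_t=0$, then $\nu_t=\mu_t-(A(b\theta O))_t-i(AU)_t$. Each of the last two terms is a sum of martingale differences bounded by $C\delta H/w$. Their conditional variances sum to at most $C\delta H^{2-q}(\log n)/w^2$, because $p_1H^2\le H^{2-q}$ and $E[U_t^2\mid\mathcal H_{t-1}]$ is at most the variance of $G$. By (A.7) and the Bernstein–Freedman inequality, each term exceeds $\sqrt\delta$ in modulus with probability at most $2\exp(-T^c)$ for large $T$. Thus, with probability $1-o(1)$,
$$|\nu_t|\le|\mu_t|+2\sqrt\delta\tag{A.9}$$
at all dates with $b_t=0$. Also, $\max_t|\mu_t|\le2\sqrt{\delta n}$ with probability $1-o(1)$. On these events there are no dates of the second kind.

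The inequality (A.9) at date $t$ is an $\mathcal H_{t-1}$-measurable event. By (A.5), (A.7) and (A.8), the expected number of dates of the third kind at which it holds is at most
$$C\,TH^{-q}\,\frac{\sqrt\delta}{\bar\lambda}\,e^{-c\lambda^2/\delta}\le C\sqrt\chi\,mR^2e^{-c\lambda^2/\delta}\le C\sqrt\chi\,m.$$
In the last step, $R\le2$ if $\lambda<\eta$. Otherwise, (A.4) gives $R^2e^{-c\lambda^2/\delta}\le1$ for small $\chi$.

By Markov's inequality, $d$ has more than $m$ breaks with probability at most $C\sqrt\chi+o(1)$, for both $i=0$ and $i=1$. Together with Step 3, this proves the theorem. ∎

### A.7 Proof of Lemma 4

For $s<t$,
$$\operatorname{Cov}(\Delta x_s,\Delta x_t)=-\delta\rho^{t-1-s}(1-\delta\rho\operatorname{Var}x_{s-1})\ge-\delta\ge-\lambda^2.$$
Hence $E[\Delta y_s\Delta y_t]\ge0$. Since $\mathcal Y$ is a sum of such products, $E\mathcal Y\ge0$.

After diagonalization, $X=\mathcal Y-E\mathcal Y$ has the form $\sum_i\{\alpha_i(Z_i^2-1)+\beta_iZ_i\}$ with independent standard normal $Z_i$. Its variance is $\sum_i(2\alpha_i^2+\beta_i^2)$, and its fourth cumulant is $48\sum_i(\alpha_i^4+\alpha_i^2\beta_i^2)$. Therefore $EX^4\le15(EX^2)^2$. The Cauchy–Schwarz and Hölder inequalities give
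$$P(\mathcal Y\ge0)\ge P(X\ge0)\ge\frac{(E|X|)^2}{4EX^2}\ge\frac{(EX^2)^2}{4EX^4}\ge\frac1{60}.\qquad∎$$

### A.8 Proof of Theorem 3

In (a) and (b) we have $\rho=1-\bar c/T$ with $\bar c\ge0$. For a finite filter, the Lindeberg functional central limit theorem gives $T^{-1/2}\sum_{t\le rT}u_t\Rightarrow W(V(r))$. By Doob's inequality, the lags beyond $i_0$ contribute a process whose supremum has $L^2$ norm at most $2K\sum_{i>i_0}|\psi_i|$. The convergence therefore holds for every summable filter. Partial summation then gives $T^{-1/2}x_{\lfloor rT\rfloor}\Rightarrow J(r)$ when $x_0=0$.

Next we study $V_T=E_0\hat V$. Windows $(j,j+\ell]$ that contain a break contribute at most $\ell^2m/(T-\ell)=o(1)$. Uniformly over the other windows, with $x_0=0$,
$$
\Big\|y_{j+\ell}-y_j-\psi(1)\sum_{t=j+1}^{j+\ell}\epsilon_t\Big\|_2\le\lambda\ell+C\delta\ell\sqrt T+K\sum_i|\psi_i|\sqrt{2\min\{i,\ell\}}=o(\sqrt\ell).
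$$
The sums $\ell^{-1/2}\sum_{t=j+1}^{j+\ell}\epsilon_t$ are bounded in $L^q$ by Rosenthal's inequality, so the truncation at $\ell$ is negligible. Dominated convergence gives $\|V_T-V\|_\infty\to0$.

By Lemma A.1 with $L=2\ell/(T-\ell)$, we have $E(\hat V(r)-V_T(r))^2\le C\ell^2/T$. Both functions have slopes between $1/\ell$ and $\ell+1$. Using a grid of $\lceil T^{1/3}\rceil$ points, we obtain
$$
\|\hat V-V_T\|_\infty=O_P(\ell T^{-1/3}),\qquad\|\mathsf t_{\hat V}-\mathsf t_{V_T}\|_\infty\le2\ell\|\hat V-V_T\|_\infty=O_P(\ell^2T^{-1/3}).\tag{A.10}
$$
In particular, $\hat V(1)\to V(1)$ and $\|\mathsf t_{\hat V}-\mathsf t_V\|_\infty\to0$ in probability.

*(a)* The initial value changes $Y_T$ by at most $|x_0|/\sqrt T$. For $x_0=0$, the inequality $|h_M(v)-v|\le|v|^qM^{1-q}$ gives
$$E\sum_{t=1}^T|h_{M_T}(\Delta y_t)-\Delta x_t|\le\lambda T+2mM_T+CTM_T^{1-q}=o(\sqrt T).$$
Since $J$ is continuous, the interpolation is negligible, and $Y_T\Rightarrow J$. Thus $P(0<\|Y_T\|_\infty\le\ell)\to1$. The functional $F_b$ is continuous at every nonconstant function, so the continuous mapping theorem proves (a).

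*(b)* Let $f_T=EY_T$ and $\zeta_t=h_{M_T}(\Delta y_t)-\Delta y_t$. At the grid points, $Y_T-f_T$ equals $T^{-1/2}\sum_{t\le rT}(u_t+\zeta_t-E\zeta_t)$.

Over the dates that are not breaks, $\sum_tE|\zeta_t|\le CTM_T^{1-q}=o(\sqrt T)$. Over the breaks, each partial sum of $\zeta_t-E\zeta_t$ has variance at most $Cm$ by Lemma A.1. Its maximum over the grid is therefore $O_P(\sqrt{\ell m})=o_P(\sqrt T)$. Hence $Y_T-f_T\Rightarrow W\circ V$.

Along any subsequence with $\|f_T\|_\infty>2\ell$, it follows that $\tau^*=0$ with probability tending to one. We may therefore assume $\|f_T\|_\infty\le2\ell$. Being piecewise linear on the grid, $f_T$ then has slope at most $4\ell^2$ in modulus. By (A.10),
$$\hat V(1)^{-1/2}\,Y_T\circ\mathsf t_{\hat V}=\bar f_T+W_T,$$
where $\bar f_T=V_T(1)^{-1/2}f_T\circ\mathsf t_{V_T}$ is nonrandom and $W_T\Rightarrow W$ in $C[0,1]$.

For $z<0$, the event $\tau^*\le z$ implies that $\bar f_T+W_T$ belongs to
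$$\mathcal C=\big\{f:Q_1(f)+2|z|\sqrt{b\,Q_2(f)}\le b(1-b)\big\}.$$
This set is a closed, convex, symmetric neighborhood of zero. By Skorokhod's representation we may assume $\|W_T-W\|_\infty\to0$ almost surely. For each $\varepsilon>0$, convexity and Anderson's inequality give
$$P(\bar f_T+W_T\in\mathcal C)\le P\big(\bar f_T+W\in(1+\varepsilon)\mathcal C\big)+o(1)\le P\big(W\in(1+\varepsilon)\mathcal C\big)+o(1).$$
As $\varepsilon\downarrow0$, the last probability decreases to $P(W\in\mathcal C)=P(F_b(W)\le z)$.

*(c)* For large $T$ we have $\Lambda_0\le\Lambda_T\le\gamma\log T$. The level follows from (b) and Theorem 1(a), and the power follows from Theorem 1(b). ∎
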